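# A Short Proof of Linear Convergence of Gradient Descent for Two-Layer Linear Networks with General Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Min, Tarmoun, Mallada and Vidal gave an explicit linear rate for gradient descent (GD) on two-layer linear networks whose initialization has either imbalance or margin. We give a short, self-contained proof with the same rate, spectral bounds and step sizes. A single function of the weights, the normalized loss plus the normalized change in imbalance, does not increase under GD. The spectral bounds on its sublevel set come mainly from testing one matrix inequality on three vectors. The proof also covers larger and time-varying step sizes. For non-square problems the printed theorem needs two corrections, which we justify by counterexamples.

## 1 INTRODUCTION

Two-layer linear networks are among the simplest models on which GD finds a global minimum of a non-convex loss. Under gradient flow (GF), the *imbalance* between the layers is conserved, and it combines with the *margin* of the initialization to keep the dynamics well conditioned. Finite steps destroy this conservation law. The main result of [Xu et al., 2023], their Theorems 3.1 and 3.2, is that good conditioning and linear convergence survive for an explicit range of step sizes. This paper simplifies the proof of that result.

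Table 1: Ingredients of the two proofs.

| | [Xu et al., 2023] | This work |
|---|---|---|
| induction hypothesis | four properties, at all earlier iterates | one inequality, at the current iterate |
| drift of the imbalance | geometric series built on the linear rate | offset by the loss decrease in the same step |
| lower spectral bound | quoted from [Min et al., 2022] | proved with three test vectors |
| effect of drift on the spectral bounds | six eigenvalue perturbations, and Lipschitz estimates for three functions | no separate step |

**Prior work** Conservation of the imbalance, and its approximate conservation under GD, were used by [Arora et al., 2018, Du et al., 2018] for nearly balanced networks. [Min et al., 2022] bounded the singular values of each layer from below in terms of the imbalance and the product, and deduced a rate for GF. [Xu et al., 2023] transferred that bound to GD by a perturbation analysis. The idea of charging the drift of the imbalance to the decrease of the loss, which we use, appears in [Ji and Telgarsky, 2019] and [Nguegnang et al., 2024]. There it serves to prove alignment and convergence to a critical point.

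Two later papers prove related theorems with different rates and step sizes. [Xu et al., 2025] treat smooth, strongly convex losses through local Polyak–Łojasiewicz and descent inequalities, again tracking the imbalance along the trajectory. [Zhang and Peyré, 2026] work with the covariance of the weights. They require a positive spectral gap of the imbalance, which excludes balanced initializations with a margin.

**Paper contributions** We prove the theorem from two lemmas. The first bounds the relevant spectra at any weights, in terms of the distance from their imbalance to the initial one. Its short proof, which is new to our knowledge, replaces both the inequality quoted from [Min et al., 2022] and the perturbation analysis. The second lemma is the one-step computation of [Xu et al., 2023], which we redo in factored form. Together they give a Lyapunov function, so the imbalance is controlled with no summation and no use of the rate. We assume only textbook linear algebra.

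**Notation** Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order, and are zero when $k$ exceeds a dimension of the matrix. For an $n\times m$ matrix, $\sigma_{\min}=\sigma_{\min\{n,m\}}$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\preceq$ for the positive semidefinite order. For $c,p\ge0$, let

$$\phi(c,p)=\frac{c+\sqrt{c^2+4p^2}}{2}.$$

The map $r\mapsto r(r-c)$ is strictly increasing on $r\ge c$, and it equals $p^2$ at $r=\phi(c,p)$.

## 2 SPECTRAL BOUNDS FOR TWO-LAYER LINEAR NETWORKS

Given data $X\in\mathbb R^{N\times n}$ and $Y\in\mathbb R^{N\times m}$, we minimize

$$L(W_1,W_2)=\tfrac12\|Y-XW_1W_2\|_F^2,\qquad W_1\in\mathbb R^{n\times h},\quad W_2\in\mathbb R^{h\times m}.$$

We take $X$ square and invertible; Appendix A reduces general data to this case. The initial weights $W_1(0),W_2(0)$ are fixed. We assume their loss $L(0)$ is positive, since otherwise GD does not move.

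Define the product, the imbalance and the gradient with respect to the product by

$$W=W_1W_2,\qquad D=W_1^\top W_1-W_2W_2^\top,\qquad G=X^\top(XW-Y).$$

With $\mu=\sigma_{\min}^2(X)$ and $K=\sigma_{\max}^2(X)$, we have

$$2\mu L\le\|G\|_F^2\le 2KL. \tag{1}$$

Under GF the product moves with velocity $-\tau(G)$, where $\tau$ is the self-adjoint operator given by

$$\tau(M)=MW_2^\top W_2+W_1W_1^\top M,\qquad \langle M,\tau(M)\rangle=\|MW_2^\top\|_F^2+\|W_1^\top M\|_F^2. \tag{2}$$

Table 2: Constants determined by the data and the initialization.

| SYMBOL | DEFINITION |
|---|---|
| $\kappa$ | $K/\mu$ |
| $e_0$ | $\sqrt{2L(0)}$ |
| $\pi_k$ | $\max\{\sigma_k(Y)-e_0,0\}/\sqrt K$ |
| $p_1$ (margin) | $\pi_{\min\{n,m\}}$ |
| $p_2$ | $(\lVert Y\rVert_F+e_0)/\sqrt\mu$ |
| $\lambda_\pm$ | $\max\{\lambda_1(\pm D(0)),0\}$ |
| $\underline\lambda_+$ | $\max\{\lambda_n(D(0)),0\}$ |
| $\underline\lambda_-$ | $\max\{\lambda_m(-D(0)),0\}$ |
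| $\alpha_0$ | $\phi(\lambda_++\underline\lambda_-,\pi_m)-\lambda_++\phi(\lambda_-+\underline\lambda_+,\pi_n)-\lambda_-$ |
| $\beta_0$ | $\phi(\lambda_-,p_2)+\phi(\lambda_+,p_2)$ |

In the notation of [Xu et al., 2023], $\Delta_\pm=\lambda_\pm-\underline\lambda_\pm$ and $\underline\Delta=\underline\lambda_++\underline\lambda_-$. We have $\alpha_0>0$ exactly when $\underline\Delta>0$ or $p_1>0$.

**Lemma 2.1.** *Let $W_1,W_2$ be any weights with $L\le L(0)$, and let $\varepsilon=\|D-D(0)\|_2$. Then*

$$p_1\le\sigma_{\min}(W)\le\sigma_{\max}(W)\le p_2,\qquad \alpha_0-2\varepsilon\le\lambda_{\min}(\tau)\le\lambda_{\max}(\tau)\le\beta_0+2\varepsilon .$$

The proof is in Appendix B. At $\varepsilon=0$ the lower bound on $\tau$ is that of [Min et al., 2022]. Applied to the initial weights, the lemma shows that $\alpha_0\le\beta_0$.

## 3 LINEAR CONVERGENCE OF GRADIENT DESCENT

We study the iteration

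$$W_1(t+1)=W_1(t)-\eta\,G(t)W_2(t)^\top,\qquad W_2(t+1)=W_2(t)-\eta\,W_1(t)^\top G(t), \tag{3}$$

and write $L(t),W(t),D(t),G(t),\tau_t$ for the quantities of Section 2 at iterate $t$. We analyze one step in §3.1, state the theorems in §3.2, and let the step size vary in §3.3.

Throughout, assume $\alpha_0>0$, fix $0<c_1<1<c_2$, and set

$$\alpha=c_1\alpha_0,\qquad \beta=c_2\beta_0,\qquad \delta=\tfrac12\min\{\alpha_0-\alpha,\ \beta-\beta_0\}.$$

Then $0<\alpha<\beta$ and $\delta>0$.

### 3.1 One Step of Over-parametrized Gradient Descent

Let

$$q_t=p_2\sqrt{2KL(t)},\qquad g(\eta,t)=\alpha-\eta q_t-\tfrac12K\eta\,(\beta+\eta q_t)^2 .$$

**Lemma 3.1.** *If $\sigma_{\max}(W(t))\le p_2$ and the eigenvalues of $\tau_t$ lie in $[\alpha,\beta]$, then for every $\eta>0$,*

$$L(t+1)\le L(t)-\eta\,g(\eta,t)\,\|G(t)\|_F^2, \tag{4}$$

$$\|D(t+1)-D(t)\|_2\le\eta^2\beta\,\|G(t)\|_F^2. \tag{5}$$

The proof is in Appendix C.

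**A Lyapunov function** The decrease in (4) and the drift in (5) are multiples of the same quantity $\|G(t)\|_F^2$, with coefficients of order $\eta$ and $\eta^2$. We therefore consider

$$V(t)=\frac{L(t)}{L(0)}+\frac{\|D(t)-D(0)\|_2}{\delta},\qquad V(0)=1.$$

When $V(t)\le1$, Lemma 2.1 supplies the hypotheses of Lemma 3.1. The decrease then outweighs the drift provided that

$$\eta\,\beta L(0)\le\delta\,g(\eta,0). \tag{6}$$

### 3.2 The Linear Convergence Rate

Define

$$f(\eta,t)=1-2\mu\eta\,g(\eta,t)=1-a_1\eta+a_2(t)\eta^2+a_3(t)\eta^3+a_4(t)\eta^4, \tag{7}$$

where

$$a_1=2\mu\alpha,\qquad a_2(t)=2\mu q_t+\mu K\beta^2,\qquad a_3(t)=2\mu K\beta q_t,\qquad a_4(t)=\mu Kq_t^2 .$$

Substituting $K=\kappa\mu$ gives the coefficients in equation 27 of [Xu et al., 2023]. As in their equation 29, let $\eta_{\max}=\min\{\eta_1^{\max},\eta_2^{\max}\}$, where $\eta_i^{\max}$ is the unique positive root of

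$$a_4(0)\eta^3+a_3(0)\eta^2+\big(a_2(0)+C_i\big)\eta=a_1, \tag{8}$$

with

$$C_1=\frac{4c_2KL(0)}{c_2-1}=\frac{4\beta KL(0)}{\beta-\beta_0},\qquad C_2=\frac{8c_2\beta_0KL(0)}{(1-c_1)\alpha_0}=\frac{8\beta KL(0)}{\alpha_0-\alpha}.$$

**Theorem 3.1** (Uniform spectral bounds)**.** *If $0<\eta\le\eta_{\max}$, then for all $t\ge0$,*

$$c_1\alpha_0\le\lambda_{\min}(\tau_t)\le\lambda_{\max}(\tau_t)\le c_2\beta_0,\qquad p_1\le\sigma_{\min}(W(t))\le\sigma_{\max}(W(t))\le p_2. \tag{9}$$

**Theorem 3.2** (Linear rate)**.** *If $0<\eta\le\eta_{\max}$, then for all $t\ge0$,*

$$L(t+1)\le f(\eta,t)L(t),\qquad 0<f(\eta,t)\le f(\eta,0)<1. \tag{10}$$

*Consequently, $L(t)\le L(0)\prod_{k=0}^{t-1}f(\eta,k)\le f(\eta,0)^tL(0)$.*

Both theorems are proved in Appendix D.

**Comparison with the printed statement** For $N=n=m$, these are Theorems 3.1 and 3.2 of [Xu et al., 2023] with identical constants. (The product ends at $t-1$, as in their equation 65.) For other shapes we follow two conventions of [Min et al., 2022].

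1. If $N<n$, all quantities refer to the reduced problem with invertible data matrix. Equation 88 of [Xu et al., 2023] needs this.
2. The two terms of $\alpha_0$ contain $\pi_m$ and $\pi_n$, where the printed formula has $p_1$ twice. This agrees with their equation 94, and it matters only when $n\ne m$ and $p_1>0$.

Appendix A shows that both theorems are false if either convention is dropped. It also shows that every initialization satisfying the printed hypothesis $\alpha_0>0$ satisfies ours.

### 3.3 Larger and Adaptive Step Sizes

The proof treats one step at a time and uses only (6), so it gives more.

**Corollary 3.1.** *Run GD with any step sizes $\eta_t>0$ that satisfy (6). Then (9) holds for all $t$, and so does (10) with $\eta=\eta_t$.*

By (15) below, every $\eta\le\eta_{\max}$ satisfies (6) with a factor $\kappa$ to spare. In particular, the corollary covers Algorithm 1 of [Xu et al., 2023], in which $\eta_t$ minimizes $f(\cdot,t)$ over $(0,\eta_{\max}]$. For that rule $f(\eta_t,t)\le f(\eta_0,t)\le f(\eta_0,0)$, so $L(t)\le f(\eta_0,0)^tL(0)$.

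## 4 CONCLUSIONS

Linear convergence of GD from an initialization with imbalance or margin follows from the invariance of the set $\{V\le1\}$. The dynamics are well conditioned on this set, and each step lowers the loss enough to offset its change to the imbalance. Proving the spectral bound directly for a perturbed imbalance costs no more than proving it for a conserved one, and this removes the longest part of the original argument.

## A CASE OF NON-SQUARE PROBLEMS

**Reduction** We recall the reduction used in [Min et al., 2022, Xu et al., 2023]. Let $X=P\Sigma Q^\top$ be a compact singular value decomposition, so that $\Sigma$ is square and invertible. Then $G=Q\Sigma(\Sigma Q^\top W_1W_2-P^\top Y)$. By (3), the pair $(Q^\top W_1,W_2)$ follows GD for the data $(\Sigma,P^\top Y)$. Its loss is $L-\frac12\|(I-PP^\top)Y\|_F^2$, which equals $L$ when $\operatorname{rank}X=N$.

The rest of this appendix justifies the conventions of §3.2 and is not used in the proofs.

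**No initialization is lost** With either formula, $\alpha_0>0$ means that $\underline\Delta>0$ or $p_1>0$. When $\operatorname{rank}X=N$, the reduction preserves $p_1$ and subtracts from $D(0)$ a positive semidefinite matrix of rank at most $n-N$. By Weyl's inequalities, the reduced imbalance $\tilde D$ satisfies $\lambda_N(\tilde D)\ge\lambda_n(D(0))$ if $n\le h$, and $\lambda_m(-\tilde D)\ge\lambda_m(-D(0))$ if $m\le h$. Hence $\underline\Delta$ does not decrease.

**The first convention is needed** Take $X=(1\ \ 0)$, $Y=1$ and $h=1$. For $s\ge1$, let

$$W_1(0)=\Big(\tfrac1{2s},\ \sqrt{s^2-\tfrac1{4s^2}}\Big)^\top,\qquad W_2(0)=s.$$

Without the reduction, $D(0)=0$ and $e_0=p_1=\frac12$. So $\alpha_0>0$, and neither $p_2$ nor $\eta_{\max}$ depends on $s$. However, $\sigma_{\max}(W(0))=s^2$ and $XW(1)=(\frac1{2s}+\frac{\eta s}2)(s+\frac\eta{4s})\ge\eta s^2/2$. For fixed $\eta$ and large $s$, both (9) and (10) fail.

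**The second convention is needed** Take $X=I_2$, $Y=(1,\frac34)^\top$ and $h=1$. For $s^2>2/c_1$, let $W_1(0)=(s,0)^\top$ and $W_2(0)=1/s$. Then $p_1=\frac12$ and $\lambda_-=\underline\lambda_+=0$, so the printed formula gives $\alpha_0\ge\phi(0,p_1)=\frac12$. But $G(0)=(0,-\frac34)^\top$ is an eigenvector of $\tau_0$ with eigenvalue $s^{-2}<c_1\alpha_0$, which contradicts (9). Moreover, $L(1)=(1-\eta s^{-2})^2L(0)$ while $f(\eta,0)=1-2c_1\alpha_0\eta+O(\eta^2)$. This contradicts (10) for small $\eta$.

Both examples extend to any width by adding hidden neurons with zero weights.

## B PROOF OF LEMMA 2.1

**The product.** We use two standard facts: $|\sigma_k(M)-\sigma_k(M')|\le\|M-M'\|_2$, and $\sqrt\mu\,\sigma_k(W)\le\sigma_k(XW)\le\sqrt K\,\sigma_k(W)$. Since $\|XW-Y\|_2\le e_0$, they give

$$\pi_k\le\sigma_k(W)\le p_2\qquad\text{for every }k. \tag{11}$$

**Reduction to one layer.** Add $\max\{n,m\}$ hidden neurons with zero weights to both the given and the initial network. This changes none of $W$, $\tau$, $\varepsilon$ or the constants in Table 2. Afterwards $\lambda_1(\pm D(0))=\lambda_\pm$, $\lambda_n(D(0))=\underline\lambda_+$ and $\lambda_m(-D(0))=\underline\lambda_-$.

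Let $W_2^\top W_2v=xv$ with $\|v\|=1$. Put $p=\|Wv\|$ and $c=\lambda_++\underline\lambda_-$. We claim that

$$\phi(c,p)-\lambda_+-\varepsilon\ \le\ x\ \le\ \phi(\lambda_-,p)+\varepsilon. \tag{12}$$

This suffices. By (11) we have $\pi_m\le p\le p_2$, so (12) places the spectrum of $W_2^\top W_2$ in

$$\big[\phi(\lambda_++\underline\lambda_-,\pi_m)-\lambda_+-\varepsilon,\ \ \phi(\lambda_-,p_2)+\varepsilon\big].$$

The pair $(W_2^\top,W_1^\top)$ has product $W^\top$ and imbalance $-D$. Hence the spectrum of $W_1W_1^\top$ lies in the same interval with the subscripts $+,-$ exchanged and $m$ replaced by $n$. By (2), adding the two intervals bounds the spectrum of $\tau$ as required.

To prove (12), set $y=W_2v$. Then $\|y\|^2=x$, $W_2^\top y=xv$ and $\|W_1y\|=p$.

**Upper bound.** This half follows the argument for Lemma C.5 of [Xu et al., 2023]. We have $p^2-x^2=y^\top Dy\ge-(\lambda_-+\varepsilon)x$, that is, $x(x-\varepsilon-\lambda_-)\le p^2$. If $x-\varepsilon$ exceeded $u=\phi(\lambda_-,p)$, the left side would exceed $u(u-\lambda_-)=p^2$.

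**Lower bound.** Let $\mathcal U$ be spanned by orthonormal eigenvectors for the $m$ smallest eigenvalues of $D(0)$. Requiring $W_2^\top z$ to be a multiple of $v$ imposes $m-1$ linear conditions on $z$. So some unit vector $z\in\mathcal U$ satisfies $W_2^\top z=sv$ with $s\in\mathbb R$. Then $z^\top y=s$, and hence $s^2\le x$.

The eigenvalues of $D(0)$ are at most $\lambda_+$, and those on $\mathcal U$ are at most $-\underline\lambda_-=\lambda_+-c$. If $\Pi$ is the orthogonal projector onto $\mathcal U$, this gives $D(0)\preceq\lambda_+I-c\,\Pi\preceq\lambda_+I-c\,zz^\top$. Put $\gamma=\lambda_++\varepsilon\ge0$. Since $D\preceq D(0)+\varepsilon I$, we obtain

$$W_1^\top W_1+c\,zz^\top\ \preceq\ S:=\gamma I+W_2W_2^\top. \tag{13}$$

Let $r=x+\gamma$ and $w=rz-sy$. Then

$$Sz=\gamma z+sy,\qquad Sy=ry,\qquad Sw=\gamma rz,\qquad z^\top w=r-s^2\ge0 .$$

Evaluate (13) at $z$, $y$ and $w$, dropping the nonnegative terms $\|W_1z\|^2$ and $\|W_1w\|^2$:

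$$c\le\gamma+s^2,\qquad p^2+cs^2\le rx,\qquad c\,(r-s^2)^2\le\gamma r\,(r-s^2). \tag{14}$$

The first inequality gives $r\ge c$. The third gives $c(r-s^2)\le\gamma r$, which is also true when $r-s^2=0$. Adding this to the second gives $p^2+cr\le r^2$. Therefore $r\ge\phi(c,p)$, which is the lower bound in (12). ∎

## C PROOF OF LEMMA 3.1

We omit the argument $t$ on the right-hand sides. Multiplying out (3) gives

$$W(t+1)=W-\eta H,\qquad H=\tau(G)-\eta\,GW^\top G,$$

$$D(t+1)=D+\eta^2\big(W_2G^\top GW_2^\top-W_1^\top GG^\top W_1\big).$$

By (1), $\|GW^\top G\|_F\le p_2\|G\|_F^2\le q_t\|G\|_F$. Hence

$$\langle G,H\rangle\ge(\alpha-\eta q_t)\|G\|_F^2,\qquad \|XH\|_F\le\sqrt K\,(\beta+\eta q_t)\|G\|_F .$$

Inserting these into the identity $L(t+1)=L-\eta\langle G,H\rangle+\frac12\eta^2\|XH\|_F^2$ gives (4). For (5), equation (2) gives

$$\|D(t+1)-D(t)\|_2\le\eta^2\big(\|GW_2^\top\|_F^2+\|W_1^\top G\|_F^2\big)=\eta^2\langle G,\tau(G)\rangle\le\eta^2\beta\|G\|_F^2 .\qquad∎$$

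## D PROOF OF THEOREMS 3.1 AND 3.2 AND COROLLARY 3.1

**Step size.** Let $0<\eta\le\eta_{\max}$. The left side of (8) increases with $\eta$, so

$$2\mu\,g(\eta,0)=a_1-a_2(0)\eta-a_3(0)\eta^2-a_4(0)\eta^3\ \ge\ \eta\max\{C_1,C_2\}\ \ge\ \frac{2K\eta\beta L(0)}{\delta}. \tag{15}$$

Since $K\ge\mu$, condition (6) holds. From here on we use only (6), and only for the step size of the current iteration. The argument therefore proves Corollary 3.1 as well.

**Invariance.** Suppose $V(t)\le1$, as is true for $t=0$. Then $L(t)\le L(0)$ and $\|D(t)-D(0)\|_2\le\delta$, so Lemma 2.1 gives (9). Also $q_t\le q_0$, so $g(\eta,t)\ge g(\eta,0)>0$. By Lemma 3.1, the triangle inequality and (6),

$$V(t+1)-V(t)\le\eta\,\|G(t)\|_F^2\left(\frac{\eta\beta}{\delta}-\frac{g(\eta,0)}{L(0)}\right)\le0 .$$

By induction $V(t)\le1$ for all $t$, which proves Theorem 3.1.

**Rate.** Since $g(\eta,t)\ge g(\eta,0)>0$, definition (7) gives $f(\eta,t)\le f(\eta,0)<1$. By (4) and (1),

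$$L(t+1)\le\big(1-2\mu\eta\,g(\eta,t)\big)L(t)=f(\eta,t)L(t).$$

Finally, $K\ge\mu$ and $\beta>\alpha$ give

$$f(\eta,t)\ge1-2\mu\alpha\eta+\mu K\beta^2\eta^2>(1-\mu\alpha\eta)^2\ge0 .$$

This proves (10), and iterating it completes the proof of Theorem 3.2. ∎
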